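# The Limits of Polarization under Monopsonistic Lobbying

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lobbying game of Shum (2025), two politicians face benefactors spread uniformly on $[0,1]$, and the only pure equilibrium is $(\frac14,\frac34)$ for every strictly increasing policy cost. We determine how much of this prediction survives when politicians randomize independently. For every such cost and every Nash equilibrium, the expected distance between platforms lies strictly between $0$ and $\frac58$, and neither bound can be improved. With a suitable cost, both equilibrium strategies approximate any prescribed distribution of platforms. Convex costs lower the ceiling to $\frac12$, but still permit equilibria arbitrarily close to the median.

**Highlights**

- Over all increasing costs and Nash equilibria, the sharp ceiling on expected polarization is $5/8$.
- Any common distribution of platforms is a limit of exact equilibria as the cost varies.
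- With convex costs, the quarters profile is the most polarized equilibrium.
- No positive lower bound on polarization holds across costs, even convex ones.

**Keywords:** Polarization; Lobbying; Monopsony; Mixed strategies; Spatial competition

## 1. Introduction

Shum (2025) shows that lobbying can separate politicians who have no electoral motive. A benefactor who needs two legislators pays both the wage required by the more distant one, so each legislator profits from being unlike her rival. The resulting platforms are $\frac14$ and $\frac34$, regardless of how the cost of supporting a policy grows with distance.

That prediction concerns pure strategies. It requires two identical politicians to agree on who will take the left. We ask what can be predicted, without knowing the cost, when each may be uncertain about the other's platform.

The closest work is in industrial organization. Shum's payoffs are those of a duopoly with spatial price discrimination, in which each firm locates to minimize total transport cost (Lederer and Hurter, 1986). We use their reduction throughout. Bester et al. (1996) study the coordination problem in Hotelling's mill-pricing game with quadratic costs. They find infinitely many mixed equilibria, and we borrow from them the idea of interlaced finite supports. Zhang and Teraoka (1997) characterize several types of asymmetric equilibria under discriminatory pricing.

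The existence of further equilibria is therefore to be expected. Our contribution is to find the exact limits of polarization over all equilibria and all increasing costs at once, which to our knowledge has not been done for either the lobbying game or its pricing counterpart.

We construct equilibria that approach full convergence at any chosen ideology, and others that are more polarized than the quarters profile. We then prove that the construction is optimal: expected distance can approach $\frac58$ but can never reach it.

## 2. Model

We keep the model of Shum (2025). Politicians 1 and 2 choose platforms $x,y\in[0,1]$. Benefactors $b$ are uniform on $[0,1]$. Supporting a policy at distance $t$ costs $c(t)$, where $c:[0,1]\to\mathbb R$ is strictly increasing. We normalize $c(0+)=0$. Each benefactor pays both politicians the larger of their two costs, so politician 1 earns

$$U(x,y)=\int_0^1\big[\max\{c(|x-b|),c(|y-b|)\}-c(|x-b|)\big]\,db,$$

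and politician 2 earns $U(y,x)$.

An *equilibrium* is a Nash equilibrium in mixed strategies, represented by independent random platforms $(X,Y)$. Its *polarization* is $E|X-Y|$.

Let $C(t)=\int_0^t c$, and define

$$T(x,y)=C(\min\{x,y\})+2C\!\left(\tfrac{|x-y|}2\right)+C(1-\max\{x,y\}).\tag{1}$$

This is the integral of the smaller of the two costs, so $U(x,y)=\int_0^1c(|y-b|)\,db-T(x,y)$. Each politician therefore minimizes the expectation of $T$. Since $T$ is continuous, every point in either equilibrium support is a best response and gives the same expected value of $T$.

## 3. Results

### 3.1. Benchmark

Theorem 1 of Shum (2025) states that, for every strictly increasing $c$, the only pure equilibrium up to relabeling is the *quarters profile* $(\frac14,\frac34)$. Its polarization is $\frac12$.

### 3.2. Payoff Intuition

Suppose that cost rises steeply near a small distance and is almost flat elsewhere. Each politician then has a narrow interval of policies that she can support cheaply. She loses rent when this interval overlaps her rival's, or when it overhangs an end of the ideology space. Even platforms that the rival rarely uses can deter her from moving.

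Let each politician stand near her own end with probability $p$, and just inside her rival's outermost platform with probability about $1-p$. Rarely used platforms guard the interior. If the overhang at her own end costs one unit, then the overlap needed to stop her moving inward costs at least two. With an overlap of exactly two, indifference between the ends requires

$$1+2(1-p)=2p,$$

so $p=\frac34$. The politicians then stand at opposite ends with probability $\frac9{16}+\frac1{16}=\frac58$. The theorems below turn this heuristic into exact equilibria and show that nothing does better.

### 3.3. Equilibrium

**Theorem 1.** *For every strictly increasing cost, every equilibrium satisfies*

$$0<E|X-Y|<\tfrac58 .$$

The next result shows that both bounds are sharp. Write $\delta_x$ for the unit mass at $x$.

**Theorem 2.** *Let $\nu$ be any probability distribution on $[0,1]$, and let $0\le\lambda\le\frac12$. There is a sequence of continuous, strictly increasing costs, each with a finitely supported equilibrium, such that the two strategies converge weakly to*

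$$\lambda\delta_0+(1-\lambda)\nu\qquad\text{and}\qquad\lambda\delta_1+(1-\lambda)\nu .$$

With $\nu=\frac12(\delta_0+\delta_1)$, polarization tends to $(1+\lambda^2)/2$, which equals $\frac58$ at $\lambda=\frac12$. With $\lambda=0$, both politicians approximately follow $\nu$. They may concentrate at the median, or even at the same extreme, although benefactors remain uniform. Equilibrium polarization levels are thus dense in $[0,\frac58]$.

Three platforms each are enough to beat the benchmark. For a suitable cost, politician 1 plays points near $\frac1{12},\frac5{12},\frac9{12}$ with probabilities $0.717,\,0.02,\,0.263$. Politician 2 plays points near $\frac3{12},\frac7{12},\frac{11}{12}$ with probabilities $0.257,\,0.02,\,0.723$. Polarization is about $0.544$.

Exceeding the benchmark requires a nonconvex cost. Approaching the median does not.

**Theorem 3.** *If $c$ is strictly increasing and convex, every equilibrium satisfies $E|X-Y|\le\frac12$, with equality only at the quarters profile. If $c(t)=t^k$ with $k>1$, a symmetric equilibrium exists, and every symmetric equilibrium satisfies*

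$$E\left|X-\tfrac12\right|\le\frac{2\sqrt2}{k-1}.$$

Appendices A, B and C prove the three theorems in order.

## 4. Discussion

Lobbying alone does not guarantee any cost-independent amount of separation. Such a guarantee also needs a way of selecting among equilibria, such as party labels that assign the two sides. What does hold for every cost and every equilibrium is the ceiling of $\frac58$.

The costs in Theorem 2 depend on the target distribution, and we make no claim that these equilibria are stable under learning. Theorem 1 uses independent randomization, so the corresponding question for correlated equilibria is not settled here.

## Appendix A. Proof of Theorem 1

The right derivative of $T$ in $x$ is

$$\partial_xT(x,y)=\begin{cases}c(x)-c\big(\frac{y-x}2\big),&x<y,\\[2pt] c\big(\frac{x-y}2\big)-c(1-x),&x\ge y.\end{cases}\tag{A.1}$$

At jumps of $c$ one takes the appropriate one-sided limits, which changes none of the signs below.

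**Lemma A.** *In any equilibrium:*

*(a) neither support contains $0$ or $1$;*

*(b) the least point of each support is at most three times the least point of the other;*

*(c) unless the equilibrium is the quarters profile, each support meets both $[0,\frac12]$ and $[\frac12,1]$.*

*Proof.* The derivative (A.1) is bounded, and it is negative if $x=0$ or $3x<y$. A point at which it is negative throughout the rival's support is not a best response. Together with reflection, this gives (a) and (b).

For $\frac12<x\le y$,

$$T(x,y)-T(1-x,y)=\int_{1-x}^x\Big[c(t)-c\big(\tfrac{t+y-1}2\big)\Big]dt>0 .$$

By symmetry and reflection, $T(x,y)>T(1-x,y)$ for all $x,y>\frac12$. Hence, if the support of $Y$ lies in $(\frac12,1]$, that of $X$ lies in $[0,\frac12]$. Each politician then minimizes a strictly convex function on her own half, so the equilibrium is pure. The other cases of (c) are symmetric. ∎

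If $E|X-Y|=0$, independence makes $X$ and $Y$ the same constant, contrary to the benchmark. For the upper bound, suppose that $E|X-Y|\ge\frac58$, and label the politicians so that $EX\le EY$.

**Notation.** Let $a_1$ and $a_2$ be the distances from the union of the supports to $0$ and to $1$, each replaced by $\frac16$ if it exceeds $\frac16$. By Lemma A and its reflection, $a_i>0$, and there are numbers $u_i\le3a_i$ with $u_1\in\operatorname{supp}Y$ and $1-u_2\in\operatorname{supp}X$.

Throughout, $\{i,j\}=\{1,2\}$. Put

$$a=\min\{a_1,a_2\},\quad s=a_1+a_2,\quad n=1-s,\quad \ell_i=1-a_i-3a_j=1-3s+2a_i .$$

Then $L:=\ell_1\ell_2/n=1-3s+4a_1a_2/n$. For $x,y$ in the respective supports, define

$$t_1=x,\quad t_2=1-y,\quad z=y-x,\quad p_i=\min\Big\{1,\frac{t_i-a_i}{\ell_i}\Big\},\quad \zeta=1-p_1-p_2 .$$

When $\zeta>0$, we have $t_i=a_i+\ell_ip_i$, and therefore

$$z=n-\ell_1p_1-\ell_2p_2>0,\qquad \max\{t_i,3a_i\}\le3a_i+(1-3s)p_i .\tag{A.2}$$

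Evaluate these quantities at $(X,Y)$. Let $\bar p_i=Ep_i$, $J=E[p_1p_2\mathbf 1_{\zeta>0}]$, and

$$\Sigma=\sum_i\Big[(2+6a_i)\bar p_i+\frac{2(1-3s)J}{\ell_i}\Big].$$

Step 1 shows that high polarization forces $\Sigma<1$. Steps 2–4 show that the equilibrium conditions then force $\Sigma\ge1$.

**Step 1: $\Sigma<1$ and $\ell_i\bar p_i\le\frac38-s$.**

Both $t_i-a_i$ lie in $[0,n]$, so $-z\le(t_1-a_1)(t_2-a_2)/n$. By (A.2),

$$|z|\le z+\tfrac2n(t_1-a_1)(t_2-a_2)\mathbf 1_{\zeta\le0}.$$

Independence gives $\frac58\le G(Et_1-a_1,Et_2-a_2)-2LJ$, where

$$G(\xi_1,\xi_2)=n-\xi_1-\xi_2+\frac{2\xi_1\xi_2}n=\frac n2+\frac{(n-2\xi_1)(n-2\xi_2)}{2n}.$$

Increase both arguments at the same rate until they reach $\xi_i=Et_i-a_i+LJ$. Along the way $G\ge\frac58>\frac n2$, so the product in the last expression stays positive. Its two factors initially sum to $2(EY-EX)\ge0$, so both stay positive. Hence

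$$(n-2\xi_1)(n-2\xi_2)\ge\tfrac14n(1+4s),\qquad 0<n-2\xi_i\le n.\tag{A.3}$$

In particular, $\ell_i\bar p_i\le\xi_i\le\frac38-s$. With $\alpha_i=(1+3a_i)/\ell_i$, the bound $L\ge1-3s$ gives

$$\Sigma\le2\alpha_1\xi_1+2\alpha_2\xi_2 .$$

*Case A: $s>\frac15$.* Since $s\le\frac13$, we have $n(1+4s)>\frac{36}{25}$. By (A.3) and the AM–GM inequality, $2\xi_1+2\xi_2<\frac45-2s$. Since $a_i\ge s-\frac16$,

$$\ell_i-(1+3a_i)\big(\tfrac45-2s\big)=\tfrac15-s+a_i\big(6s-\tfrac25\big)\ge\tfrac15-s+\tfrac45\big(s-\tfrac16\big)\ge0 .$$

Thus $\alpha_i(\frac45-2s)\le1$ for both $i$, and $\Sigma<1$.

*Case B: $s\le\frac15$.* By (A.3) and AM–GM,

$$\Sigma\le n(\alpha_1+\alpha_2)-\sqrt{\alpha_1\alpha_2n(1+4s)}.$$

Let $d=9s^2-8a_1a_2$, so that $7s^2\le d\le\frac9{25}$. Using $L\ge1-3s+4a_1a_2$, we obtain

$$L\,[n(\alpha_1+\alpha_2)-1]=2-s-9s^2+12a_1a_2-L\le1+2s-d,$$

$$L^2\alpha_1\alpha_2n=(1+3s+9a_1a_2)L\ge1-9s^2+(13-15s)a_1a_2\ge1-d .$$

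Finally, $(1+4s)(1-d)-(1+2s-d)^2=d(1-d)-4s^2>0$. Again $\Sigma<1$.

**Step 2: Reduction to threshold costs.**

We have $T=\int_{(0,1)}S_r\,dc(r)$, where

$$S_r(x,y)=(\min\{x,y\}-r)^++(|x-y|-2r)^++(1-\max\{x,y\}-r)^+ .$$

Let $r^*=(1-a)/3\in[\frac5{18},\frac13]$. For $r>r^*$, set $T_r=S_r$ and $N_r=0$. For $r\le r^*$, set $N_r=(r-a)^+$ and

$$T_r=S_r+4r-1=(r-\min\{x,y\})^++(2r-|x-y|)^++(r-1+\max\{x,y\})^+ .\tag{A.4}$$

The function $\tilde T=\int T_r\,dc(r)$ differs from $T$ by a constant. Thus every point of either support gives the same expected value $v$ of $\tilde T$. Moreover $v>0$, because all $T_r$ are nonnegative and $T_r\ge4r-1>0$ for $\frac14<r\le r^*$.

Let $f_i=T_r(t_i,u_i)$ and $\gamma_i=(1-\bar p_j)/3$. Steps 3 and 4 prove that, for every $r$,

$$E[\zeta T_r]\le\sum_i\Big[(\gamma_i+2a_j\bar p_j)\,Ef_i+\frac{2(1-3s)}{3\ell_j}JN_r\Big].\tag{A.5}$$

To see that this suffices, integrate against $dc(r)$ and use three facts.

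- Since $\zeta$ is a function of $X$ plus a function of $Y$, indifference gives $E[\zeta\tilde T]=v(1-\bar p_1-\bar p_2)$.
- Since $u_1$ and $1-u_2$ are support points, $\int Ef_i\,dc(r)=v$.
- If $s<\frac13$, some support point is at distance exactly $a$ from an endpoint. There $T_r\ge N_r$, so $\int N_r\,dc(r)\le v$. If $s=\frac13$, the coefficient of $N_r$ vanishes.

Dividing by $v$ and rearranging gives $\Sigma\ge1$, a contradiction.

We prove (A.5) through pointwise inequalities with nonnegative right sides. We may therefore assume $\zeta>0$.

**Step 3: The case $r>r^*$.**

Put $P_i=(1-r-\max\{t_i,3a_i\})^+\le f_i$. It suffices to show that $\zeta T_r\le\gamma_1P_1+\gamma_2P_2$. Step 1 gives $\bar p_1+\bar p_2<\frac12$, so $\frac16\le\gamma_i\le\frac13$ and $\gamma_1+\gamma_2\ge\frac12$.

*Case A: $z\le2r$.* Here $T_r=\sum_j(t_j-r)^+$. If $t_j>r$, write

$$t_j-r=Q-\ell_j\zeta,\qquad Q=1-r-3a_i-\ell_jp_i .$$

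By (A.2), $0<Q\le P_i$. By $r\ge\frac16$ and Step 1,

$$\tfrac34Q\le\tfrac58-2a_i\le\ell_j(1-\bar p_j)=3\ell_j\gamma_i .$$

Hence $\zeta(t_j-r)\le Q^2/(4\ell_j)\le\gamma_iP_i$. Summing over $j$ gives the claim.

*Case B: $z>2r$.* Here $t_i<1-2r-a<r$, so $T_r=z-2r$. By symmetry of the indices, take $a_1\ge a_2$. Then $3r-z\ge(1-a_2)-n=a_1$, and

$$P_i\ge1-r-t_i-2a_i\ge z-r+a_j-2a_i\ge2T_r+a_1+a_j-2a_i .$$

Consequently $\gamma_1P_1+\gamma_2P_2\ge T_r+(a_1-a_2)(2\gamma_2-\gamma_1)\ge\zeta T_r$.

**Step 4: The case $r\le r^*$.**

By independence, (A.5) follows from

$$\zeta T_r\le\sum_i\Big[\Big(\frac{1-p_j}3+2a_jp_j\Big)f_i+\frac{2(1-3s)}{3\ell_j}p_1p_2N_r\Big].\tag{A.6}$$

Write $D_i=(r-t_i)^+$, so that $T_r=D_1+D_2+(2r-z)^+$. Define

$$M_i=\begin{cases}(r-3a_i)^+,&3r\le1-a_i,\\ r-a_i,&3r>1-a_i.\end{cases}$$

By (A.4), $f_i\ge3r-\max\{t_i,3a_i\}$. We claim that

$$f_i\ge3D_i,\qquad f_i\ge3(r-a_i)-(1-3s)p_i,\qquad f_i\ge2D_i+M_i.\tag{A.7}$$

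The first bound follows from $t_i\ge a_i$, and the second from (A.2). For the third, if $t_i\le r$, then

$$f_i-2D_i\ge r+2t_i-\max\{t_i,3a_i\}\ge r-a_i\ge M_i.$$

If $t_i>r$, then (A.4) gives $f_i\ge\max\{(r-3a_i)^+,\,4r-1\}\ge M_i$.

If $\zeta=1$, then $z=n\ge2r$, and (A.6) follows from $f_i\ge3D_i$. Assume now that $0<\zeta<1$, and put $\psi=(1+3\zeta)/4\le1$. Each of the inequalities

$$3\psi(1-\zeta)\le1,\qquad\zeta(2-3\zeta)\le\psi(1-\zeta)\tag{A.8}$$

is equivalent to $(3\zeta-1)^2\ge0$. Also $1-p_j=p_i+\zeta\ge p_i/(1-\zeta)\ge3\psi p_i$. Hence (A.7) gives

$$\frac{1-p_j}3f_i-\zeta D_i=\frac{1-p_j}3(f_i-3D_i)+p_iD_i\ge\psi p_i(f_i-2D_i)\ge\psi p_iM_i.\tag{A.9}$$

Next, (A.2) gives $(1-\zeta)(2r-z)=\sum_ip_j[2(r-a_i)-\ell_j\zeta]$. Thus

$$\zeta(2r-z)^+\le\sum_ip_j\chi_i,\qquad\chi_i:=\frac{\zeta\,[2(r-a_i)-\ell_j\zeta]^+}{1-\zeta}.$$

In view of (A.9), inequality (A.6) will follow from

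$$\chi_i\le\psi M_j+2a_jf_i+\frac{2(1-3s)}{3\ell_j}p_iN_r.\tag{A.10}$$

We may assume $\chi_i>0$. Put $A=r-a_i>0$ and $\rho=A/\ell_j$. Then $\zeta<2\rho$ and $\chi_i=A\zeta(2-\zeta/\rho)/(1-\zeta)$. Checking the discriminant of a quadratic in $\zeta$ shows that

$$\chi_i\le kA\rho\quad\text{whenever}\quad(2+k\rho)^2\le4k.\tag{A.11}$$

We now show that $\rho\le\frac25$ and $\chi_i\le\psi M_j+6a_jA$.

*Case A: $3r\le1-a_j$.* Then

$$\rho=\frac{r-a_i}{1-a_j-3a_i}\le\frac r{1-a_j}\le\min\Big\{\frac13,\frac{6r}5\Big\}.$$

By (A.8), $\chi_i\le\psi A\le\psi r$. By (A.11) with $k=\frac53$, $\chi_i\le2Ar$. Averaging these two bounds, with weight $\min\{1,3a_j/r\}$ on the second, gives $\chi_i\le\psi M_j+6a_jA$.

*Case B: $3r>1-a_j$.* Since $r\le r^*$, we have $a_i<a_j$ and $3r\le1-a_i$. Hence

$$\rho\le\frac{1-4a_i}{3(\frac56-3a_i)}\le\frac25,\qquad A=M_j+(a_j-a_i),\qquad\ell_j\ge3M_j+2(a_j-a_i).$$

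By (A.8), $\chi_i\le\psi M_j+2\zeta(a_j-a_i)$. Since $\zeta<\frac45$, $r>\frac5{18}$ and $a_j\le\frac16$,

$$2\zeta(a_j-a_i)\le\tfrac53a_j-a_i\le6a_jA .$$

In both cases (A.11) also applies with $k=2$. Using the second bound in (A.7),

$$\chi_i-\psi M_j\le3A\min\{2a_j,\tfrac23\rho\}\le2a_jf_i+\tfrac23\rho(1-3s)p_i .$$

Since $\rho\le N_r/\ell_j$, this proves (A.10) and completes the proof. ∎

## Appendix B. Proof of Theorem 2

We first give a condition under which prescribed probabilities form an exact equilibrium.

Let $N\ge4$ be even. Take positive numbers $e_0,\dots,e_N$ with $e_0=e_N$ and $e_0+\dots+e_{N-1}=1$. Set $q_k=e_{k-1}+e_k$ for $1\le k\le N$. The odd-indexed $q_k$ sum to one, as do the even-indexed ones. Set also $q_0=q_{N+1}=1$. For $0\le k\le N$, define

$$\pi_k=q_kq_{k+1},\qquad H_k=\frac{2e_k}{\omega_k\pi_k},$$

where $\omega_0=\omega_N=1$ and $\omega_k=2$ otherwise.

**Lemma B.** *Suppose that*

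$$(\pi_k-\pi_l)(H_k-H_l)<0\quad\text{for all }k\ne l.\tag{B.1}$$

*Then there are points $z_k$, arbitrarily close to $(2k-1)/(2N)$ for $1\le k\le N$, and a continuous, strictly increasing cost with the following equilibrium. Politician 1 plays each odd-indexed $z_k$ with probability $q_k$, and politician 2 does the same for even indices.*

*Proof.* Choose a continuous, piecewise linear function $\varphi$, strictly decreasing on $(-\infty,0]$ and zero afterwards, and distinct points $\xi_k<0$ such that

$$\varphi(\xi_k)=1/\pi_k,\qquad\int_{\xi_k}^0\varphi=H_k .$$

This is possible because (B.1) orders $1/\pi_k$ and $H_k$ in the same way. Starting at zero and moving left, choose the width of each trapezoid to supply the next increment of area. Continue with slope $-1$ beyond the last point.

For small $\sigma>0$, put $h_k=h+\sigma\xi_k$, where $h$ is determined by $\sum_k\omega_kh_k=1$. Let $z_1=h_0$ and $z_{k+1}=z_k+2h_k$, so that $1-z_N=h_N$. As $\sigma\to0$, both $h$ and all $h_k$ tend to $1/(2N)$.

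For any differentiable function $C$, define $T$ by (1). Let $V_k(x)$ be the expectation of $T$ when the owner of $z_k$ plays $x$ against the proposed rival strategy. Then

$$V_k(z_k)-O_k=\omega_{k-1}q_{k-1}C(h_{k-1})+\omega_kq_{k+1}C(h_k)+R_k,\tag{B.2}$$

$$V_k'(z_k)=q_{k-1}C'(h_{k-1})-q_{k+1}C'(h_k)+\hat R_k .\tag{B.3}$$

Here $O_k=q_NC(h_N)$ for odd $k$, and $O_k=q_1C(h_0)$ for even $k$. The remainders $R_k,\hat R_k$ are linear combinations of values of $C$ and $C'$ at points whose limits are at least $3/(2N)$. For small $\sigma$, these points exceed $h$.

Consider first

$$C_0(t)=\int_{(t-h)/\sigma}^\infty\varphi .$$

It is nonnegative, nonincreasing and convex, and it vanishes for $t\ge h$. Also $C_0(h_k)=H_k$ and $C_0'(h_k)=-1/(\sigma\pi_k)$. For $C=C_0$, expression (B.2) therefore equals $2(e_{k-1}+e_k)/q_k=2$, and (B.3) equals zero.

A deviation by politician 1 to $[z_N,1]$ gives expected $T$ at least $2q_NC_0(h_N/2)$, which tends to infinity as $\sigma\to0$. A deviation by politician 2 to $[0,z_1]$ is similar. Fix $\sigma$ so small that these outer deviations are unprofitable by a positive margin.

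We now make the cost strictly increasing without disturbing indifference. Choose a smooth function $C_1$ that equals $t^2$ for $t\ge h$ and makes (B.2) and (B.3) vanish for every $k$. To do so, fix its value and slope at $h_0$, and solve successively for its value and slope at $h_1,\dots,h_N$. These are distinct points of $(0,h)$, so smooth interpolation is possible.

Let $C=C_0+\eta C_1$. On $[0,h]$, the slopes of $C_0'$ are bounded below by a positive constant. On $[h,1]$, the slope of $C_1'$ is $2$. Hence, for small $\eta>0$, $C'$ is continuous and strictly increasing, and the outer deviations remain unprofitable. Take $c=C'-C'(0)$. Its integral differs from $C$ by an affine function, which changes $T$ only by a constant.

By (B.2), each politician is indifferent among her platforms. Her rival's platforms divide $[0,1]$ into closed intervals, on each of which her expected $T$ is convex. Apart from the outer interval already treated, each contains one of her own platforms. By (B.3), that platform minimizes expected $T$ on the interval. Thus no deviation is profitable. ∎

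The example in Section 3.3 uses

$$(e_0,\dots,e_6)=(0.47,\,0.247,\,0.01,\,0.01,\,0.01,\,0.253,\,0.47).$$

In the index order $6,0,5,1,4,2,3$, the $\pi_k$ strictly decrease and the $H_k$ strictly increase, so Lemma B applies.

*Proof of Theorem 2.* The set of limiting pairs is weakly closed, so it suffices to treat a dense set of targets. Take $0<\lambda<\frac12$, and take $\theta\ge3$ with $\theta/(1+\theta)>2\lambda$. Let $I\subset(0,1)$ be a finite union of disjoint, nondegenerate closed intervals. Let $\nu$ have density proportional to $\theta^2$ on $I$ and to $1$ elsewhere. Such distributions are weakly dense as $I$ and $\theta$ vary.

For large even $N$, call $k\in\{1,\dots,N-1\}$ *high* if $k/N\in I$ or $k\in\{1,N-1\}$. Let $\hat e_k$ equal $\theta^2$ at high indices, $\theta$ at other indices adjacent to a high one, and $1$ elsewhere. Put

$$e_0=e_N=\lambda,\qquad e_k=\kappa\,\hat e_k\exp(\varepsilon k)\quad(1\le k\le N-1),$$

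where $\kappa$ makes $e_1+\dots+e_{N-1}=1-\lambda$. We verify (B.1) for small $\varepsilon>0$.

At $\varepsilon=0$, the indices $2\le k\le N-2$ fall into five groups:

| $(\hat e_{k-1},\hat e_k,\hat e_{k+1})$, up to reversal | $\pi_k/\kappa^2$ | $1/(\kappa H_k)$ |
|---|---|---|
| $(1,1,1)$ | $4$ | $4$ |
| $(1,1,\theta)$ | $2(1+\theta)$ | $2(1+\theta)$ |
| $(1,\theta,\theta^2)$ | $\theta(1+\theta)^2$ | $(1+\theta)^2$ |
| $(\theta,\theta^2,\theta^2)$ | $2\theta^3(1+\theta)$ | $2\theta(1+\theta)$ |
| $(\theta^2,\theta^2,\theta^2)$ | $4\theta^4$ | $4\theta^2$ |

Both numerical columns strictly increase. In these groups, $\pi_k$ has order $N^{-2}$ and $H_k$ has order $N$. In the sixth group $\{1,N-1\}$, $\pi_k$ has order $N^{-1}$ and $H_k=\theta/((1+\theta)q_1)$. In the seventh group $\{0,N\}$, $\pi_k=q_1\ge\lambda$ and $H_k=2\lambda/q_1$. For large $N$, (B.1) therefore holds between different groups, and it continues to do so for small $\varepsilon$.

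Within each group, both quantities are tied at $\varepsilon=0$. We check that positive $\varepsilon$ breaks every tie in the required direction.

For the first five groups, let $\beta_k=e_k/q_k\in(0,1)$. Up to terms independent of $k$, the derivatives of $\log\pi_k$ and $\log(1/H_k)$ at $\varepsilon=0$ are

$$2k+\beta_k+\beta_{k+1}\qquad\text{and}\qquad k+\beta_k+\beta_{k+1}.$$

Both strictly increase with $k$, because $|\beta_{k+2}-\beta_k|<1$.

For the sixth group, positive $\varepsilon$ gives $\pi_{N-1}>\pi_1$. At $\varepsilon=0$, we have $e_1\ge(1-\lambda)/(N-1)$, so $e_1/q_1\ge1/N$. Thus, for $N>4$,

$$\frac d{d\varepsilon}\log\frac{H_1}{H_{N-1}}\bigg|_{\varepsilon=0}=(N-2)\frac{e_1}{q_1}-\frac2{1+\theta}>0 .$$

For the seventh group, positive $\varepsilon$ gives $\pi_N>\pi_0$, while $H_k=2\lambda/\pi_k$.

Lemma B now applies. Politician 1 places mass $\lambda$ at $z_1$, and politician 2 places mass $\lambda$ at $z_N$. In addition, each places the mass $e_k$ at $z_k$ or $z_{k+1}$, for $1\le k\le N-1$. Let $N\to\infty$, choosing $\varepsilon=o(1/N)$ and $|z_k-(2k-1)/(2N)|\le1/N$. The strategies converge to the stated limits. ∎

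## Appendix C. Proof of Theorem 3

Let $c$ be convex and $0<x<EY/3$, and let $\kappa>0$ be a subgradient of $c$ at $x$. Then

$$\partial_xT(x,y)\le\kappa(3x-y)/2\quad\text{for all }y.$$

For $y>x$, this is the subgradient inequality applied to (A.1). For $y\le x$, the left side is negative and the right side is positive. Taking expectations shows that $x$ is not a best response. Lemma A(a), reflection and symmetry now give

$$X\in\Big[\frac{EY}3,\frac{2+EY}3\Big],\qquad Y\in\Big[\frac{EX}3,\frac{2+EX}3\Big].$$

Label the politicians so that $m=EY-EX\ge0$. Replace $X,Y$ by independent variables $X^*,Y^*$ with the same means, supported on the endpoints of these intervals. By convexity, the expected distance does not fall. The upper endpoints receive probabilities $p=(3EX-EY)/2$ and $p+2m$, so $m\le\frac12$.

The difference $Y^*-X^*$ is positive only when $X^*$ is low and $Y^*$ is high, and it then equals $(2-m)/3$. Since $(1-p)(p+2m)\le(\frac12+m)^2$,

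$$E|X-Y|\le\tfrac23(2-m)(1-p)(p+2m)-m\le\tfrac13+\tfrac m6+\tfrac23m^2(1-m).$$

The last expression strictly increases on $[0,\frac12]$ and equals $\frac12$ at $m=\frac12$. If $m=\frac12$, then $p=0$ and $p+2m=1$. Both original strategies are then pure, so they form the quarters profile.

For the second claim, minimize $\iint T\,d\mu\,d\mu$ over the weakly compact set of probability measures on $[0,1]$. Differentiating along $(1-\varepsilon)\mu+\varepsilon\delta_x$ shows that a minimizer is a best response to itself. Hence a symmetric equilibrium exists.

In any symmetric equilibrium, the deviation to $\frac12$ gives $ET(X,Y)\le2C(\frac12)$. If both platforms are at most $\frac12-t$, then $T\ge C(\frac12+t)$. For $c(t)=t^k$, independence therefore yields

$$\Pr\big(X\le\tfrac12-t\big)\le\sqrt2\,(1+2t)^{-(k+1)/2}.$$

The upper tail satisfies the same bound. Integrating the two tails gives $E|X-\frac12|\le2\sqrt2/(k-1)$. ∎
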